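# Generic phase transitions of the two-dimensional one-component plasma in analytic potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the generic singularities of the large deviation function of a linear statistic of the two-dimensional one-component plasma, at speed $N^2$ and any $\beta>0$, with no symmetry assumption. Fix a real-analytic statistic and a compact parameter interval. Among the real-analytic potentials that keep the plasma away from the wall, an open dense set has a cumulant generating function that is smooth except at finitely many points. At each of these, exactly one of four things happens. A hole opens and the fourth derivative jumps. The plasma pinches at a saddle of its density and the fourth derivative diverges logarithmically. A neck breaks and the third derivative jumps. Or an island appears and the second derivative varies like $1/\log$. All four amplitudes are explicit. The two fourth-order laws also hold for smooth potentials and statistics with an isolated nondegenerate transition.

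***Introduction.*** The two-dimensional one-component plasma (2D-OCP) consists of $N$ equal charges at points $z_k=x_k+iy_k$, with Gibbs weight $e^{-\beta H}$ and
$$H=-\frac12\sum_{j\ne k}\log|z_j-z_k|+N\sum_kV(z_k).\tag{1}$$
We keep the charges in a closed disc $B$. The large deviations of a statistic $\sum_kf(z_k)$ are described by the cumulant generating function
$$J(s)=-\lim_{N\to\infty}\frac1{\beta N^2}\log\big\langle e^{-\beta sN\sum_kf(z_k)}\big\rangle=E(V_s)-E(V),\qquad V_s=V+sf.\tag{2}$$
Here $E(W)$ is the minimum of $-\frac12\iint\log|z-z'|\,d\mu\,d\mu+\int W d\mu$ over probability measures on $B$. The identity holds for every $\beta>0$ [2].

Cunden, Maltsev and Mezzadri [1] computed $J$ for $V=|z|^2/2$ and $f=|z|$. They found that $J''''$ jumps when the disc occupied by the plasma becomes an annulus. They asked whether fourth order is as universal in the plane as third order is on the line.

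On the line, the merging of two cuts and the birth of a cut are well understood [3]. In the plane, critical behaviour has been studied for radial potentials [4,5] and in solvable models, such as the Ginibre ensemble with a point charge, which has a third-order transition [6]. For general potentials, the derivatives of $J$ and the motion of the boundary are known as long as the boundary stays smooth [7,8]. The singular boundary points of a fixed analytic problem with positive density were described by Sakai [9], and in monotone families they are absent at almost every parameter [10]. These results do not say what happens to $J$ at the remaining parameters, which a family cannot avoid if its topology changes.

In this paper we determine all the transitions that occur in a generic analytic family. Fourth order is universal for the opening of a hole, but not for every change of topology. A generic transition is of fourth order exactly when the density vanishes at the point where the topology changes. One of the two fourth-order transitions has no radial counterpart and appears to be new.

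***Results.*** For $W\in C^\infty(B)$, let $\mu$ be the minimizer in $E(W)$ and $\Sigma$ its support, the *droplet*. Put $U=\log|\cdot|*\mu+\text{const}$, with the constant chosen so that $u=W-U$ is nonnegative on $B$ and vanishes on $\Sigma$. Write
$$K=\{u=0\},\qquad q=\Delta W.$$
We call $W$ *admissible* if $K\cap\partial B=\emptyset$, and consider only such potentials. This is an open condition. It holds for any confining potential on the plane when $B$ is large. The density of $\mu$ is then $q\,1_K/2\pi$.

Let $f^\Sigma$ be the bounded harmonic extension of $f|_\Sigma$ to the plane, and put
$$g=f-f^\Sigma,\qquad p=\partial_ng,$$
where the normal derivative is taken outside $\Sigma$ and $n$ points out of $\Sigma$.

A point of $K$ is *ordinary* if $q>0$ there and it is either interior to $K$ or a point near which $K$ is one side of a smooth curve. Other points of $K$ are *critical*. We single out four types of critical point, placed at the origin in suitable orthonormal coordinates. Each has a coupling constant $c$.

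* **Island.** Here $q(0)>0$, the point is isolated in $K$, and $\nabla^2u(0)$ is positive definite. Put $c=g(0)$.
* **Neck.** Here $q(0)>0$, and locally $K$ is the region between two analytic graphs tangent to the $x$-axis, at vertical distance $2\kappa x^2+O(x^3)$ with $\kappa>0$. Let $c$ be the mean of the two values of $p$ at $0$.
* **Hole and saddle.** Here $q=\Delta(Q^2)+O(|z|^3)$ and $u=Q_-^2+o(|z|^4)$, where $Q_-=\max(-Q,0)$ and
$$Q=\alpha_1x^2+\alpha_2y^2,\qquad \alpha_2>0,\qquad -(3-2\sqrt2)\,\alpha_2<\alpha_1\le\alpha_2,\qquad\alpha_1\neq0.\tag{3}$$
The point is a hole if $\alpha_1>0$ and a saddle if $\alpha_1<0$. Put $c=\Delta f(0)$, $T=\alpha_1+\alpha_2$ and
$$\Lambda=\frac{c^4}{64\,T^3\sqrt{|\alpha_1\alpha_2|}}.\tag{4}$$

A hole point is simply an interior point of the droplet where the density has a nondegenerate zero. At a saddle, two empty wedges meet at their tips. Their opening is less than $\pi/4$, since $3-2\sqrt2=\tan^2(\pi/8)$.

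We call $s_0$ a *simple transition* if $V_{s_0}$ has exactly one critical point, this point is of one of the four types, and $c\ne0$.

**Theorem 1.** *Let $V,f\in C^\infty(B)$, with $V$ admissible, and let $s=0$ be a simple transition. For a neck or an island, assume also that $V$ and $f$ are real-analytic near the critical point. For small $s\neq0$, the potential $V_s$ has no critical point and $J$ is smooth. Near $s=0$ the following holds.*

*(a) At a hole, $J$ is $C^3$ and $J''''$ has one-sided limits. The limit from the side $cs<0$, where the hole is open, exceeds the other by $\Lambda$.*

*(b) At a saddle, $J$ is $C^3$ and $J''''(s)=\big(\Lambda/\pi+o(1)\big)\log(1/|s|)$ on both sides.*

*(c) At a neck, $J$ is $C^2$ and $J'''(0^+)-J'''(0^-)=|c|^3/(\kappa\,q(0))$.*

*(d) At an island, $J$ is $C^2$. The difference $J''(s)-J''(0)$ is $O(s)$ for $cs>0$, and equals $-(2c^2+o(1))/\log(1/|s|)$ for $cs<0$.*

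Let $\mathcal A$ be the Banach space of bounded holomorphic functions on a fixed bounded connected neighbourhood of $B$ in $\mathbb C^2$ that are real on $B$.

**Theorem 2.** *Fix $f\in\mathcal A$ and a compact interval $I$. Consider the $V\in\mathcal A$ such that $V_s$ is admissible for all $s\in I$. For an open dense subset of these $V$, there are only finitely many $s\in I$ at which $V_s$ has a critical point, and each is a simple transition. Elsewhere on $I$, the function $J$ is smooth.*

Together these theorems are the central result. Examples at the end show that none of the four types can be dropped. The amplitude (4) is local: it depends only on $\Delta f$ and the Hessian of $\Delta V$ at one point. The statistic $|z|$ of [1] is not smooth and is not covered, but its hole opens for the same reason as in (a): $\Delta V_s$ becomes negative inside the droplet.

***Derivation.*** We use the following standard facts [11,12]. The function $U$ is the largest subharmonic function with $U\le W$ on $B$ and $U\le\log|z|+O(1)$ at infinity. The function $u$ is $C^{1,1}$, locally uniformly in $W$, and solves the obstacle problem
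$$u\ge0,\qquad\Delta u=q\,1_{\{u>0\}},\qquad q\ge0\ \text{ on }K.$$
Local solutions increase with their boundary values and decrease with $q$. For two potentials,
$$\|U-U'\|_\infty\le\|W-W'\|_\infty,\qquad\|\nabla(U-U')\|_{L^2}\le C\|W-W'\|_{C^1}.\tag{5}$$
The first bound follows from maximality, and the second from $\int(u-u')\,d(\mu-\mu')\le0$. Where $q$ is smooth and positive, the regularity theory [12,13] gives three further facts.

* **(O1)** If $q\ge q_0>0$ on a disc of radius $r$ centred in $\overline{\{u>0\}}$, then $\sup u\ge q_0r^2/4$ on that disc.
* **(O2)** At a critical point, $u$ equals a nonnegative quadratic form with Laplacian $q(0)$, plus an error $o(|z|^2)$ whose gradient is $o(|z|)$.
* **(O3)** Suppose $u_j\to u$ uniformly and $q_j\to q$ smoothly near an ordinary boundary point. Then, in a smaller neighbourhood, $K_j$ is eventually one side of a smooth curve. These curves converge smoothly, and so do the $u_j$ up to the boundary.

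In particular, a limit of critical points is critical.

**Lemma 1.** *Let $W_j\to W$ in $C^\infty$, where $W$ has finitely many critical points.*

*(i) We have $f^{\Sigma_j}\to f^\Sigma$ boundedly, and smoothly up to the boundary away from the critical points.*

*(ii) If $W_j=W+\epsilon_j\psi_j$ with $\epsilon_j\to0$ and $\psi_j\to\psi$, then $(U_j-U)/\epsilon_j\to\psi^\Sigma$ locally uniformly off $K$. This remains true if the critical set also contains finitely many closed curves, disjoint from $\Sigma$, near which the $\mu_j$ have no mass.*

*Proof.* In (i) the functions are bounded by $\max|f|$. By (O3) and Schauder estimates, every limit is harmonic off $K$ and equals $f$ at ordinary points.

In (ii) the quotients are bounded in $L^\infty\cap H^1_{\rm loc}$ by (5). Every limit is harmonic off $K$ and across the extra curves. By (O1) it equals $\psi$ almost everywhere on $\Sigma$, so it has trace $\psi$ on ordinary arcs.

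For bounded harmonic functions, finite sets are removable and do not affect the maximum principle. This identifies both limits. ∎

Extend $f$ to a function in $C_c^\infty(\mathbb R^2)$. Since the minimizer is unique and continuous in $s$, the function $J$ is $C^1$ with $J'=\int f\,d\mu_s$. The variational formulas in the next lemma are essentially known [7,8].

**Lemma 2.** *Near a parameter with no critical point, $\Gamma_s=\partial K_s$ moves smoothly with normal velocity $-p/q$, and $J$ is smooth. Moreover,*
$$J''=\frac1{2\pi}\int f^\Sigma\Delta f,\qquad J'''=\frac1{2\pi}\int_\Gamma\frac{p^3}q\,d\ell,\qquad J''''=\frac1{2\pi}\int_\Gamma\mathcal L\,d\ell,\tag{6}$$
$$\mathcal L=\frac{3p^2\partial_nh}q-\frac{4p^3\Delta f}{q^2}+\frac{2p^4\operatorname{div}n}{q^2}+\frac{p^4\partial_nq}{q^3},\tag{7}$$
*where $h$ is the bounded harmonic function off $K$ with boundary values $p^2/q$.*

*Proof.* By (O1) and (O3), $\Gamma_{s+\epsilon}$ is a normal graph over $\Gamma_s$ whose height $\eta$ tends to zero in $C^\infty$. Extend $u_{s+\epsilon}$ from its positivity set across $\Gamma_{s+\epsilon}$ to a function $\tilde u$ with uniformly bounded derivatives. Off $K_s$ we have $\Delta\tilde u-q_{s+\epsilon}=O(\|\eta\|_\infty^2)$ in every $C^k$.

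On $\Gamma_s$, Taylor's formula gives $\tilde u=a\eta^2$ and $\partial_n\tilde u=-b\eta$, with $a$ bounded and $b\to q$ in $C^\infty$. Also $\|\eta^2\|_{C^k}\le C\|\eta\|_\infty\|\eta\|_{C^k}=o(\|\eta\|_\infty)$. The function $\tilde u-u_s-\epsilon g$ continues boundedly and harmonically outside $B$, so by Schauder estimates it is $o(\|\eta\|_\infty)$ in every $C^k$. Its normal derivative gives
$$b\eta+\epsilon p=o(\|\eta\|_\infty).$$
Hence $\eta/\epsilon\to-p/q$ in $C^\infty$, and $\partial_sU=f^\Sigma$. If $s\mapsto\Gamma_s$ is of class $C^k$, so is $s\mapsto p$. Smoothness follows by induction.

Differentiating $J'=\frac1{2\pi}\int U\Delta f$ gives $J''$. Differentiating $g|_\Gamma=0$ gives $\partial_sg=h$, and Green's formula gives $J'''$. Along the normal motion $v=-p/q$, the derivatives of $p$, $q$ and $d\ell$ are respectively
$$\partial_nh+v(\Delta f-p\operatorname{div}n),\qquad\Delta f+v\,\partial_nq,\qquad v\operatorname{div}n\,d\ell.$$
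This gives (7). ∎

Suppose a simple transition is isolated among the parameters with critical points. Then Lemma 1(i) and (6) show that $J$ is $C^2$ across it. They also show that the part of $J'''$ coming from outside a small disc around the critical point has the same limit from both sides.

***Vanishing density: the fourth-order transitions.*** For $Q$ as in (3) and $\phi=Q-\sigma$,
$$\Delta(\phi^2)=4T\phi+2|\nabla\phi|^2=4\alpha_1(3\alpha_1+\alpha_2)x^2+4\alpha_2(3\alpha_2+\alpha_1)y^2-4T\sigma.\tag{8}$$
This is nonnegative where $\phi\ge0$. Thus $\phi_-^2$ solves the obstacle problem with right-hand side (8). The dual form $Q^*=\alpha_2x^2+\alpha_1y^2$ is positive on $\{Q\le0\}\setminus\{0\}$, and
$$\Delta(QQ^*)=2(\alpha_1^2+6\alpha_1\alpha_2+\alpha_2^2)|z|^2.\tag{9}$$
By (3) this coefficient is positive, which allows us to use these solutions as barriers.

**Lemma 3.** *Let $0\in K$ and $q=\Delta(Q^2)+O(|z|^3)$, with $Q$ as in (3). Suppose that $u_r=r^{-4}u(r\,\cdot)\to Q_-^2$ along some sequence $r\to0$. Let $W_j\to W$ in $C^\infty$, let $z_j\to0$ be the stationary point of $q_j$, and put $\sigma_j=-q_j(z_j)/4T$. If $\rho_j\to0$ and $\sigma_j/\rho_j^2\to\sigma$, then locally uniformly*
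$$\rho_j^{-4}u_j(z_j+\rho_j\,\cdot)\to(Q-\sigma)_-^2.$$

*Proof.* Translate $z_j$ to the origin. For small $\delta>0$ put
$$\phi^\pm=Q\mp\delta Q^*-\frac{\sigma_j}{1\mp\delta}.$$
Choose a small $r$ from the given sequence, and then take $j$ large. By (8) and (9), $\Delta(\phi^+)^2\le q_j\le\Delta(\phi^-)^2$ on $|z|\le r$. We claim that
$$(\phi^-)_-^2\le u_j\le(\phi^+)_-^2\qquad\text{on }|z|\le r.\tag{10}$$
By comparison it suffices to check this on $|z|=r$. Near that circle, $u_j-Q_-^2$ is an arbitrarily small multiple of $r^4$.

On the arcs $\{Q+\delta Q^*\le0\}$ we have $Q_->(Q+\delta Q^*)_-$, which gives the lower bound. On the arcs $\{Q\le\delta Q^*/2\}$ we have $(Q-\delta Q^*)_->Q_-$, which gives the upper bound there. Near the rest of the circle, $Q$ and $q_j$ are bounded below by a positive multiple of $r^2$, so $u_j=0$ there by (O1).

This proves (10). Now rescale, and let $j\to\infty$ and then $\delta\to0$. ∎

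**Lemma 4.** *Let $0\in K$ and $q(0)=0$. Then $\nabla q(0)=0$, the functions $u_r$ are precompact in $C^1_{\rm loc}$, and their limits as $r\to0$ are homogeneous of degree four. Suppose that $\nabla^2q(0)$ is nondegenerate, and that for one limit every component of the positivity set is a sector of opening less than $\pi/4$. Then $0$ is a hole or a saddle.*

*Proof.* On $\{q<0\}$, the function $u$ is positive and superharmonic. If $\nabla q(0)\ne0$, Hopf's lemma contradicts $\nabla u(0)=0$. Hence $q=q_2+O(|z|^3)$ with $q_2$ a quadratic form. Harnack's inequality gives $u=O(|z|^4)$, and compactness follows.

Following Weiss [14], integration by parts gives
$$\frac d{dr}\Big[\int_{|z|<1}\big(|\nabla u_r|^2+2q_2u_r\big)-4\int_{|z|=1}u_r^2\Big]=\frac2r\int_{|z|=1}(z\cdot\nabla u_r-4u_r)^2+O(1).$$
The bracket is bounded, so every limit $u_*$ is homogeneous. Moreover $\Delta u_*\le q_2$, with equality where $u_*>0$. In particular $u_*>0$ where $q_2<0$.

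Consider a positivity sector of opening less than $\pi/4$. On it, $u_*$ is a quartic polynomial vanishing to second order on two distinct lines. So $u_*=Q^2$ there, with $Q$ as in (3), $\alpha_1<0$, and the $x$-axis bisecting the sector.

By (8), the ratio of the coefficients of $q_2=\Delta(Q^2)$ is $t(3t+1)/(3+t)$, where $t=\alpha_1/\alpha_2$. On the range $-(3-2\sqrt2)<t\le1$, this increases from $-(17-12\sqrt2)$ to $1$. Thus $q_2$ determines $Q$. Both halves of the $x$-axis lie in $\{q_2<0\}$, so $u_*=Q_-^2$.

If there is no positivity sector, then $q_2$ is positive definite. It equals $\Delta(Q^2)$ for a positive definite $Q$, and again $u_*=Q_-^2$. In both cases, Lemma 3 with $W_j=W$ gives $u=Q_-^2+o(|z|^4)$. ∎

**Lemma 5.** *In the setting of Lemma 3, there is a neighbourhood of $0$ in which, for large $j$, the potential $W_j$ has no critical point if $\sigma_j\ne0$, and exactly one, of the same type, if $\sigma_j=0$.*

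*Proof.* Take points $z_j'\in K_j$ tending to $0$, with $\rho_j^2=|z_j'-z_j|^2+|\sigma_j|>0$. Rescale by $\rho_j$ and pass to a subsequence. The points converge to some $z'$ with $Q(z')\ge\sigma$ and $|z'|^2+|\sigma|=1$. By (8), this is an ordinary point of $(Q-\sigma)_-^2$. By (O1) and (O3), $z_j'$ is ordinary for large $j$.

The only remaining case is the point $z_j$ when $\sigma_j=0$. There (10) verifies the hypotheses of Lemma 4. ∎

*Proof of Theorem 1(a) and (b).* For $V_s$ we have $\sigma_s=-cs/4T+O(s^2)$. By Lemma 5 there is no critical point for small $s\neq0$. We measure $z$ from the stationary point of $q_s$.

In $\{u_s>0\}\cap\{|z|<r\}$ we have $\phi^+<0$ and $\Delta\phi^+=2T(1-\delta)$. On the circular part of the boundary, $\phi^+$ is bounded away from zero by the proof of (10). The maximum principle gives
$$|g|\le C|\phi^+|\le C(|z|^2+|\sigma_s|).$$

Rescale as in Lemma 3. The boundaries converge smoothly to $\{Q=\sigma\}$, away from the vertex if $\sigma=0$. Every limit of $\rho^{-2}g(\rho\,\cdot)$ has Laplacian $c$ in $\{Q<\sigma\}$, vanishes on the boundary, and grows at most quadratically. Such a function is unique: on this set, the harmonic function $\operatorname{Re}z^4+C$ is bounded below by a positive multiple of $1+|z|^4$ and serves as a Phragmén–Lindelöf barrier. Hence the limit is $c(Q-\sigma)/2T$.

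On the limiting boundary we therefore have
$$p=-\frac{c|\nabla Q|}{2T},\qquad q=2|\nabla Q|^2,\qquad\frac{p^2}q=\frac{c^2}{8T^2}.$$
It follows that $p^2/q$, and hence $h$, is bounded uniformly in $s$. The rescaled limits of $h$ have constant boundary values, so they are constant by the same barrier argument.

By Schauder estimates, all these limits hold smoothly up to the boundary, away from the vertex. In the limit,
$$\operatorname{div}n=-\frac{2T-Q_{nn}}{|\nabla Q|},\qquad\partial_nq=-4|\nabla Q|(T+Q_{nn}).$$
Substitute in (7). The terms with $Q_{nn}$ cancel, and uniformly on $\Gamma_s\cap\{|z|<r\}$, as $r,s\to0$,
$$\mathcal L=\Big(\frac{c^4}{32T^3}+o(1)\Big)\frac1{|\nabla Q|}.\tag{11}$$
Also $p^3/q=O(r)$ there, and the length of this part of $\Gamma_s$ is $O(r)$. Thus $J'''$ is continuous across $0$.

At a hole, (10) shows that there is no boundary near $0$ when $\sigma_s<0$. When $\sigma_s>0$, that boundary is asymptotic to the ellipse $Q=\sigma_s$, on which $\int d\ell/|\nabla Q|=\pi/\sqrt{\alpha_1\alpha_2}$. The other components of the complement of $K_s$ converge smoothly, so they contribute the same limit from both sides. This proves (a).

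At a saddle, on the part of the hyperbola $Q=\sigma_s$ in a fixed disc,
$$\int\frac{d\ell}{|\nabla Q|}=\frac{\log(1/|s|)}{\sqrt{|\alpha_1\alpha_2|}}+O(1).$$
Sum (11) over the dyadic annuli between the radii $|s|^{1/2}$ and $r$. The rest of $\Gamma_s$ contributes $O(1)$ for fixed $r$. Letting $s\to0$ and then $r\to0$ proves (b). ∎

Formula (11) says that the leading singular part of $J''''$ is proportional to the density of states of $Q$. The two fourth-order laws are thus the two van Hove singularities of the plane.

***Positive density: necks and islands.*** In this section potentials are analytic near the critical point. Their convergence is understood both in $C^\infty(B)$ and uniformly on a complex neighbourhood of that point. We use the Schwarz function, as in Sakai's work [9], in a form that is stable under perturbation. The absence of ordinary cusps, which is part of the next lemma, goes back to Schaeffer [15].

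**Lemma 6.** *Let $0$ be a critical point of $W$ with $q(0)>0$. After a rotation, there is a neighbourhood of $0$ in which every potential close to $W$ satisfies*
$$\overline{\{(y-A(x))^2<P(x)\}}=\Sigma\subset K\subset\{(y-A(x))^2\le P(x)\}.\tag{12}$$
*The functions $A$ and $P$ are holomorphic in a fixed disc $D$, real on the real axis, and continuous in the potential. In the upper half-disc, $P$ has a holomorphic square root $R$ whose boundary values are never negative. No real zero of $P$ has order three.*

*For $W$ itself, $A(0)=A'(0)=0$ and $P$ vanishes at $0$ to some order $m\in[2,\infty]$. The case $m=2$ is exactly that of an island, and then $P''(0)<0$.*

*Proof.* Write the potential as $W(z,\bar z)$, holomorphic in both arguments. Define $S(z)$ near $0$ by
$$\partial W(z,S(z))=\partial U(z).$$
The function $S$ is uniformly Lipschitz, is holomorphic off $\Sigma$, and equals $\bar z$ on $K$. Moreover
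$$\partial u=\tfrac14\tilde q\,(\bar z-S),\tag{13}$$
where $\tilde q$ is continuous, close to $q(0)$, and equal to $q$ wherever $S=\bar z$.

By (O2), after a rotation, $S=bz+o(|z|)$ for $W$ itself, with $0\le b\le1$. The quadratic form in (O2) is definite exactly when $b<1$.

Put $\zeta=(z+S)/2$, so that $\zeta=\operatorname{Re}z$ on $K$. Fix a small $r$. For all nearby potentials, $|\zeta-\frac{1+b}2z|<r/8$ on $|z|\le r$. Hence $\zeta$ has degree one over $D=\{|w|<r/4\}$.

On a component of $\{|z|<r\}\setminus K$, the function $\zeta$ cannot be a constant in $D$, because the boundary of that component would lie on a vertical line. Therefore each nonreal $w\in D$ has exactly one preimage, which is holomorphic in $w$. Write it as
$$z(w)=w+i\eta(w),\qquad\text{so that}\qquad S=w-i\eta(w).$$

Let $O$ be the set of real points of $D$ that have a preimage outside $K$. By the open mapping theorem, $z(w)$ extends holomorphically across $O$. As $w$ tends to a real $t\notin O$, all limit points of $z(w)$ lie in $K$ and have real part $t$. Thus $\operatorname{Im}\eta\to0$ there.

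With $\eta^*(w)=\overline{\eta(\bar w)}$, define
$$A=\tfrac12(\eta+\eta^*),\qquad R=\tfrac12(\eta-\eta^*),\qquad P=R^2.$$
These functions are bounded. On the real axis, $\operatorname{Im}A$ tends to zero everywhere, $\operatorname{Re}R$ tends to zero on $O$, and $\operatorname{Im}R$ tends to zero off $O$. By reflection, $A$ and $P$ are holomorphic in $D$. They depend continuously on the potential because $z(w)$ does.

A boundary point of $K$ with abscissa $t$ is a limit of points where $\zeta$ is nonreal. So it is one of the points $z(t\pm i0)$, and $P(t)\ge0$. This gives the last inclusion in (12).

Suppose $P(t)>0$. Then $z(t\pm i0)$ trace the graphs $y=A\pm R(t+i0)$. Since $z(w)$ preserves orientation, the points outside $K$ near $z(t+i0)$ lie above its graph. The vertical segment going down from $z(t+i0)$ therefore stays in $K$ until it meets another boundary point, which must be $z(t-i0)$. This proves $R(t+i0)>0$ and the rest of (12).

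Where $P(t)\le0$, equation (13) gives
$$\frac d{dt}u(z(t))=-\operatorname{Im}R(t)\,\operatorname{Re}\big(\tilde q\,z'(t)\big).\tag{14}$$
Suppose $P$ has a triple zero, with $P>0$ to its right. Just to its left, $\operatorname{Im}R<0$, and the last factor in (14) is close to $q>0$. Then $u$ increases to the value zero, which is impossible. The other orientation is symmetric.

Finally, for $W$ itself, $\eta=-i\frac{1-b}{1+b}w+o(|w|)$. This gives the last assertions. ∎

We call $m$ the *multiplicity* of the critical point. It does not depend on the chart. Indeed, the complex curve $(y-A)^2=P$ is the closure of the graph of $S$ off $K$ together with its conjugate, and for finite $m$ its Milnor number is $m-1$. The case $m=\infty$ means that $K$ is locally an analytic arc.

**Lemma 7.** *Let $W_j=W+\epsilon_j\psi_j$ be as in Lemma 1(ii). Then $(P_j-P)/\epsilon_j$ converges near $0$ to a holomorphic function $\dot P$. Off the real axis, $(\eta_j-\eta)/\epsilon_j$ converges to*
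$$\dot\eta=-\frac i2\,\frac{\partial\psi(z,S)-\partial\psi^\Sigma(z)}{\partial\bar\partial W(z,S)}\,z'(w).\tag{15}$$
*Where $P(t)>0$, with $p$ computed from $\psi$,*
$$\dot P(t)=-\sqrt{P(t)}\,\sum_\pm\frac{p\,|z'|}q(t\pm i0).\tag{16}$$

*Proof.* Take $\epsilon_j>0$. By (5) and the $C^{1,1}$ bounds, $\zeta_j-\zeta=O(\sqrt{\epsilon_j})$.

Let $d=|\operatorname{Im}w|\ge C\sqrt{\epsilon_j}$. On a disc of radius comparable to $d$ around $z(w)$, both $\zeta$ and $\zeta_j$ are nonreal, so $U_j-U$ is harmonic there. Hence $|\zeta_j(z(w))-w|\le C\epsilon_j/d$. Cauchy's estimate $|z_j'|\le C/d$ now gives $|P_j-P|\le C\epsilon_j/d^2$ on a smaller disc $|w|\le r'$. For smaller $d$ this bound is trivial.

The maximum principle applied to $(r'^2-w^2)^2(P_j-P)$ gives $P_j-P=O(\epsilon_j)$ near $0$. Differentiating the equation for $S$, using Lemma 1(ii), gives (15) and identifies the limit. On ordinary arcs $S=\bar z$, and (15) becomes $\dot\eta(t\pm i0)=\mp p|z'|/q$. This is (16). ∎

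*Proof of Theorem 1(c).* At a neck, $P=\kappa^2w^4+O(w^5)$. For a nearby potential, $P$ has four zeros near $0$. Nonreal zeros have even order. Passing a real zero of order $k$ from right to left multiplies the phase of $R$ by $i^k$. Since $R$ is never negative and there is no triple zero, only three cases remain.

1. There are two conjugate double zeros. The neck has positive thickness and there is no critical point.
2. There is one real zero of order four, which is again a neck.
3. There are real zeros $t_1<t_2<t_3$, with $t_2$ double.

In case 3, in the upper half-disc,
$$R=e(w)(w-t_2)\sqrt{(w-t_1)(w-t_3)},$$
where $e$ is holomorphic, uniformly bounded, and close to $\kappa$ near $0$. By (14), $u(z(t))$ has a strict local maximum at $t_2$. So that point is not in $K$, and there is no critical point.

Put $a=(t_3-t_1)/2$ and $t_*=(t_1+t_3)/2$. The integral of (14) over $[t_1,t_3]$ vanishes, and $RR'=O(a^3)$ there. Hence
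$$\int_{t_1}^{t_3}(t-t_2)\sqrt{(t-t_1)(t_3-t)}\,dt=o(a^3),\qquad\text{that is,}\qquad t_2=t_*+o(a).$$

For the family $V_s$, formula (16) gives $\dot P=-2\kappa c\,w^2/q(0)+O(w^3)$. By the argument principle, the four zeros $w_k$ and their mean $w_*$ satisfy
$$\sum_k(w_k-w_*)^2=\frac{4cs}{\kappa q(0)}+o(s).$$
Thus case 1 holds for $cs<0$ and case 3 for $cs>0$.

To estimate $p$, consider $G(w)=\operatorname{Re}f(z,S)-f^\Sigma(z)$. It is bounded, vanishes on the real slits $\{P>0\}$, and is harmonic off their closure. With $\nu$ the normal to a slit,
$$p=\partial_nf+\partial_\nu G/|z'|.$$
In cases 1 and 2, $G$ vanishes on the whole diameter. By reflection and Lemma 1(i), $p$ is bounded and converges. So the neighbourhood of $0$ adds nothing to the limit of $J'''$, and $c$ is continuous along case 2.

In case 3, the part of $G$ that is odd under conjugation is harmonic in $D$ and has bounded gradient near $0$. For the even part $G_e$, the function
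$$F=2i\,\partial G_e\,\sqrt{(w-t_1)(w-t_3)}$$
is real on the axis and bounded at $t_1$ and $t_3$, so it extends holomorphically. By Lemma 1(i) and the maximum principle, it converges near $0$ to a function $cw+O(w^2)$. Since $G_e(t_1)=G_e(t_3)$, we have $\int_{t_1}^{t_3}F\,dt/\sqrt{(t-t_1)(t_3-t)}=0$. Therefore $F(t_*)=O(a^2)$.

On the slits put $\tau=|t-t_*|$ and $X=\tau/\sqrt{\tau^2-a^2}$. As $s,\tau\to0$, the formulas for $F$ and $R$ give
$$p|z'|=(c+o(1))X+O(1),\qquad|z'|^2=(1+o(1))(1+\kappa^2a^2X^2).$$
Also $|dt|=a(X^2-1)^{-3/2}|dX|$.

The part of the boundary with $\tau<\delta$ and $X\le L$ contributes $O(L^3\delta)$ to $\int p^3q^{-1}d\ell$. As $s\to0$ and then $L\to\infty$, the part with $X>L$ contributes, on each side of each slit,
$$\frac{c^3}{q(0)}\int_0^\infty\frac{a\,dX}{1+\kappa^2a^2X^2}=\frac{\pi c^3}{2\kappa q(0)}.$$
There are four sides. Let $s\to0$, then $\delta\to0$, then $L\to\infty$. By (6), the limit of $J'''$ from the side $cs>0$ minus the other limit is $c^3/(\kappa q(0))$. ∎

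*Proof of Theorem 1(d).* For a nearby potential, $P$ has two zeros near $0$, necessarily real. If they are distinct, (12) describes a smooth oval. If they coincide, there is no mass near $0$, and $u$ is smoothly close to the original function. Then $u$ has at most one zero there, which is an island, and $c$ varies continuously by Lemma 1(i).

Let $\mu_s^0$ be the part of $\mu_s$ near $0$, and $M_s$ its mass. Taking the flux through a small circle in Lemma 1(ii) gives $M_s=o(s)$. Hence, near $0$,
$$u_s=u+s\big(g+o(1)\big)-\log|\cdot|*\mu_s^0,\tag{17}$$
with the error in $C^2$.

If $cs>0$, this is positive near $0$. Then $\Gamma_s$ converges smoothly and $J'''$ stays bounded.

If $cs<0$, the inequality $u_s(0)\ge0$ forces $M_s>0$, so there is an oval. Let $a$ be its half-width. By (12) it is asymptotically an ellipse of fixed shape, so $M_s\asymp a^2$. Differentiating (17) on the oval shows that it lies within $O(|s|+a)$ of $0$. Evaluating (17) there gives $M_s\log(1/a)\sim|cs|$. Therefore $\log(1/a)\sim\frac12\log(1/|s|)$.

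Let $\Sigma_s'$ be the droplet without the oval. By (5) and the quadratic growth of $u$, its boundary has moved by $O(\sqrt{|s|})$. So $f^{\Sigma_s'}-f^\Sigma=O(\sqrt{|s|})$ uniformly.

The function $f^{\Sigma_s}-f^{\Sigma_s'}$ vanishes on $\Sigma_s'$, equals $c+o(1)$ on the oval, and is harmonic elsewhere. Compare it with the Green function whose pole is the centre of the oval. This gives
$$\log(1/a)\,\big(f^{\Sigma_s}-f^{\Sigma_s'}\big)\to c\,\mathcal G\quad\text{in }L^1_{\rm loc},$$
where $\mathcal G\sim-\log|z|$ is the Green function of the complement of $\Sigma$ with pole $0$. Since $\frac1{2\pi}\int\mathcal G\,\Delta f=-g(0)=-c$, formula (6) gives (d). ∎

***Completeness of the list.*** We now prove Theorem 2. Call a potential *good* if it has no critical point, or has exactly one, of one of the four types and with $c\ne0$. Lemma 5 and the proofs of (c) and (d) show that this is an open condition in $\mathcal A$. So the set of $V$ for which all $V_s$, $s\in I$, are good is open.

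For such a $V$, the parameters with a critical point form a compact set, which is discrete by Theorem 1. It remains to prove density.

*Step 1: points of zero density.* Add to $V$ a small cubic polynomial, so that $q_s$ changes by an affine function. By Sard's theorem, we can arrange that $0$ is a regular value of $(s,z)\mapsto(q_s,\nabla q_s)$. This map then has finitely many zeros $(s_i,z_i)$ in $I\times B$. At each of them, its Jacobian $\Delta f\cdot\det\nabla^2q_s$ is nonzero.

Let $\omega$ be the multiple of $\prod_i|z-z_i|^2$ with integral one over $B$. The potential $\psi=\log|\cdot|*(\omega1_B)$ is a polynomial on $B$. Replace $V$ by $(1-t)V+t\psi$, with $t>0$ small. By the implicit function theorem, the zeros of the map in $I\times B$ are now among the points $((1-t)s_i,z_i)$. The potential at such a zero is
$$W^t=(1-t)W+t\psi,\qquad W=V+s_if.$$

If $z_i\notin K$, then $z_i\notin K^t$ for small $t$. Suppose $z_i\in K$. Maximality of $U^t$ gives $U^t\ge(1-t)U+t\psi$, that is,
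$$0\le u^t\le(1-t)u.$$
So $z_i\in K^t$. On $\{u^t>0\}$, the nonnegative function $(1-t)u-u^t$ has Laplacian $-2\pi t\omega$.

Blow up both functions at $z_i$ along a common sequence. By Lemma 4, this difference converges to a function $r^4\varphi(\theta)\ge0$. On every positivity sector of the blow-up of $u^t$ we have $\varphi''+16\varphi<0$.

If such a sector contained an interval $(\theta_0,\theta_0+\pi/4)$, integration against $\sin4(\theta-\theta_0)$ would give $\varphi(\theta_0)+\varphi(\theta_0+\pi/4)<0$. So all these sectors have opening less than $\pi/4$, and Lemma 4 applies.

We have arranged that, for all $s\in I$, every point of $K_s$ with $q_s=0$ is a hole or a saddle. By Lemma 5 and compactness, this survives small changes of $V$. By Lemmas 5 and 6, the critical set now consists of finitely many points and finitely many closed analytic curves disjoint from $\Sigma$.

*Step 2: linear conditions for persistence.* Fix one such potential $W$, and let $W_j=W+\epsilon_j\psi_j$ with $\epsilon_j\to0$ and $\psi_j\to\psi$ in $\mathcal A$. Suppose that every component of the critical set *persists*. This means that it is approached by critical points of the $W_j$ with the same multiplicity, or with zero density in the case of a hole or a saddle.

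For a curve, the identity $P_j\equiv0$ propagates through overlapping charts, so the $\mu_j$ have no mass near it. Thus Lemmas 1(ii) and 7 apply. Put $g=\psi-\psi^\Sigma$, and choose one point on each critical curve. Persistence forces the following linear functionals of $\psi$ to vanish.

*At a hole or a saddle,* the stationary value of $q_j$ is zero. Hence $\ell_0(\psi)=\Delta\psi(0)=0$.

For the other points, note first that if $m<\infty$, the zero $w_j$ of $P_j$ satisfies $P_j^{(m-1)}(w_j)=0$. By Lemma 7, $w_j=O(\epsilon_j)$. Thus $P_j^{(k)}(0)=O(\epsilon_j^2)$ for $k\le m-2$, and
$$\dot P=O(w^{m-1}).\tag{18}$$

*At a point with $P\le0$ nearby,* the $\mu_j$ have no mass nearby and $(u_j-u)/\epsilon_j\to g$ smoothly. Both $u_j$ and $u$ have minimum zero, so $\ell_0(\psi)=g(0)=0$. If the point is not an island, then $m\ge4$. The variation of $R$ vanishes at $0$, by (18), or because $R_j\equiv0$ when $m=\infty$. By (15), this says that $\ell_1(\psi)=\partial_xg(0)=0$.

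*At a point with $P>0$ on one side,* say the right, the expression in (16) has an expansion
$$t^{\lfloor m/2\rfloor}\big(\ell_0(\psi)+\ell_1(\psi)\,t+o(t)\big),\qquad t\downarrow0.$$
For even $m$, this follows from boundary regularity on the two sides. For odd $m$, it follows from the smoothness of $g(z(w))$ in the variable $\sqrt w$. Here $m\ge4$, so (18) gives $\ell_0(\psi)=0$. Unless the point is a neck, $m\ge5$, and then $\ell_1(\psi)=0$ as well.

For each of the four types, $\ell_0(f)$ is a nonzero multiple of $c$. By Schauder estimates, all these functionals are continuous on $C^\infty(B)$. We claim that, taken over all the chosen points, they are linearly independent.

At a point of positive density, consider the following harmonic germs off $\Sigma$:

* $1$ and $\operatorname{Re}w$, if $P\le0$;
* $|\operatorname{Im}w|$ and $|\operatorname{Im}w|\operatorname{Re}w$, if $P>0$ on both sides;
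* $\operatorname{Im}w^{1/2}$ and $\operatorname{Im}w^{3/2}$, with $0<\arg w<2\pi$, if $m$ is odd.

They vanish on $\partial\Sigma$. Since $p|z'|$ is the normal derivative in the variable $w$, the values of $(\ell_0,\ell_1)$ on each pair form an invertible triangular matrix.

Cut off one of these germs near the point, obtaining $g_0$. Its Laplacian off $\Sigma$ extends to a function in $C_c^\infty$ that has integral zero and vanishes near all the chosen points. Let $\psi$ be a bounded function with this Laplacian. Then $\psi-\psi^\Sigma=g_0$, and the functionals at all the other points vanish. Finally, $\Delta\psi$ can be prescribed freely at holes and saddles. This proves the claim.

If $W$ is not good, there are either at least two functionals, or a single one that vanishes on $f$. In both cases some nontrivial combination $\ell$ satisfies
$$\ell(f)=0,\qquad\ell(\psi)=0\ \text{ for every direction }\psi\text{ of persistence}.\tag{19}$$
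By density, $\ell$ is nonzero on some monomial.

*Step 3: almost every perturbation is good.* Let $e_1,e_2,\dots$ be the monomials, scaled so that $\sum_k\|e_k\|$ is as small as we wish. Consider
$$V+sf+\sum_k\xi_ke_k,\qquad(s,\xi)\in I\times[-1,1]^{\mathbb N},$$
with the uniform product measure on $\xi$.

Given finitely many closed rational discs, require each to contain a critical point of zero density, or one of positive density with at least a prescribed multiplicity. This defines a set $Z$ of parameters, which is compact by Lemma 5 and Hurwitz's theorem. There are countably many such sets.

For a parameter that is not good, choose discs separating the components of its critical set, and prescribe the exact multiplicities. Along any sequence in the resulting $Z$ that converges to this parameter, all components persist.

Choose $M$ with $\ell(e_M)\ne0$, and freeze the $\xi_k$ with $k>M$. By (19), the tangent cone of this slice of $Z$, that is, the cone of limits of secant directions, lies in a hyperplane containing the $s$-axis.

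Let $Z_M$ be the set of all points of $Z$ with this last property. It is Borel because $Z$ is compact. In each slice, the cone condition implies that $Z_M$ is covered by countably many Lipschitz hypersurfaces [16, §3.3.5]. At almost every point of $Z_M$ on such a hypersurface, the tangent plane lies in the tangent cone, and so contains the $s$-axis. By the area formula, the projection of the slice to $(\xi_1,\dots,\xi_M)$ is null.

The full projection of $Z_M$ is an analytic set, hence measurable, and it is null by Fubini's theorem. Take the union over $Z$ and $M$. For almost every $\xi$, all the potentials with $s\in I$ are good. This proves Theorem 2. ∎

***Solvable cases and examples.*** *Hole.* Take $V=|z|^4/4$ and $f=|z|^2/2$. Here $\alpha_1=\alpha_2=1/2$ and $c=2$, so $\Lambda=1/2$. As a check, Gauss's law gives a hole $|z|^2<-s$ for $s<0$. It adds
$$-\frac12\int_0^{-s}\rho\,(2\rho+s)\,d\rho=\frac{s^3}{12}$$
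to the analytic continuation of $J'$, so $J''''$ does jump by $1/2$.

*Saddle.* Take $Q$ as in (3) with $\alpha_1<0$. Choose a smooth $\phi$ that equals $Q$ near $0$, is negative on $\partial B$, and has no other stationary point on $\{\phi=0\}$. Put $K=\{\phi\ge0\}$. By (8), there is a smooth $q$ that equals $\Delta(\phi^2)$ near $\{\phi\le0\}$ and is positive on $K\setminus\{0\}$. Rescale $\phi^2$ and $q$ by a common factor so that $\int_Kq=2\pi$. Then
$$V=\phi_-^2+\frac1{2\pi}\log|\cdot|*(q1_K)$$
is smooth, because $\Delta V=q$, and its function $u$ is $\phi_-^2$. With $f=|z|^2$, this is a simple saddle transition.

*Neck.* Take $V=|z|^2/2$ and $f=-\log|z-z_1|$ with $0<|z_1|<1$, smoothed very close to $z_1$ [6]. The droplet is a disc of radius $\sqrt{1+s}$ with a circular hole of radius $\sqrt s$ around $z_1$. The two circles touch with nonzero relative speed when $\sqrt{1+s}-\sqrt s=|z_1|$.

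*Island.* Modify $|z|^2/2$ away from the unit disc so that $u$ has one nondegenerate zero there, and let $f$ be a bump at that zero.

Each example can be approximated in $C^\infty$ by polynomial pairs, and then by pairs satisfying the conclusion of Theorem 2. Every close enough such pair has a transition of the same type. For holes and saddles, this follows from Lemma 5, since $\sigma_s$ changes sign. In the neck example, the density stays positive and the number of holes changes, which islands cannot achieve. In the island example, a first contact occurs in a previously empty disc, and it must be an island.

***Conclusions.*** For generic real-analytic data away from the wall, the question of [1] has a complete answer. There are exactly four universality classes, and the two of fourth order are those in which the density vanishes. A disc can become an annulus in three ways: by opening a hole, by closing up at a saddle, or by closing a neck. The order of the transition is therefore decided by the local mechanism and not by the topology alone.

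By the proof of Lemma 4, a saddle transition requires the negative eigenvalue of the Hessian of the density to be smaller in modulus than $17-12\sqrt2\approx0.029$ times the positive one. The stability of its narrow wedges resembles the persistence of acute corners in Hele-Shaw flow [17].

Our results concern the order $N^2$ only. We have not determined how the singularities are rounded at finite $N$, or whether Theorem 2 extends to all smooth potentials.
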